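\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\indpt}{\perp\!\!\!\perp}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\orc}{\mathrm{or}}
\allowdisplaybreaks

\title{Fixed and Sequential Exchangeable Copies in\\ Conditional Independence Testing for Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how many draws from the law of $X$ given $Z$ are needed to test whether $X$ and $Y$ are conditionally independent given $Z$. The three variables take $a$, $b$ and $c$ values, the conditional law is available only through a sampler, the error probabilities are fixed, and alternatives are separated from the null in total variation. With $n$ observations and $k\geq1$ conditional copies of each, the minimax separation is determined up to constants for all $n,k,a,b,c$. Below the trivial range, it exceeds the separation for a known conditional law by the factor $\{1+ac/(k(n+c))\}^{1/4}$. A single exchangeable pair per observation can therefore lose a polynomial factor, whatever statistic is used. If the same $kn$ draws are requested sequentially, the loss disappears whenever $n\leq kbc$. This is achieved by a swap test that weights each coincidence in the data by a waiting time of the sampler. A lower bound for all sequential schemes determines their minimax separation in the remaining cases up to a factor $(\log n)^{3/2}$. For a $d\times d\times d$ table and a small constant separation, one copy per observation requires order $d^{7/4}$ observations, as many as are needed with no sampler. One sequential draw per observation on average reduces this to $d^{5/3}$, which is optimal even when the conditional law is known.
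\end{abstract}

\section{Introduction}

Given i.i.d.\ observations $\{(X_i,Y_i,Z_i)\}_{1\leq i\leq n}$ from a distribution $P$, consider the hypotheses
\begin{equation}\label{eq:problem}
H_0: X\indpt Y\mid Z\qquad\text{against}\qquad H_1: X\not\indpt Y\mid Z .
\end{equation}
For continuous $Z$, no valid test has nontrivial power without further assumptions \citep{shah}. The model-X approach of Cand\`es et al.\ \citep{candes} assumes that the law of $X$ given $Z$ is available. Their conditional randomization test (CRT) redraws every $X_i$ from this law many times. Banerjee \citep{banerjee} proposed to draw just one copy $X_i'$ for each observation. His test compares $(X_i,Y_i,Z_i)$ with the \emph{null exchangeable pair} $(X_i',Y_i,Z_i)$ through a two-sample statistic, and is calibrated by swapping $X_i$ and $X_i'$. He proved that it attains the minimax rate $n^{-1}$ for alternatives separated in a squared Gaussian-kernel discrepancy. He concluded that, at the level of minimax rates, the saving in draws has no statistical cost. He also stressed that the reduction can be combined with other two-sample discrepancies.

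That optimality is measured in the discrepancy which the statistic estimates. It leaves open whether one copy retains the value of the conditional law when the pair is compared in total variation, and how the draws should be spent if it does not. These questions matter when the conditional law is a simulator which can be run but not evaluated. They are answered here for categorical variables, where no smoothness assumption is needed.

The closest earlier work concerns tests with no sampler. Canonne et al.\ \citep{cdks} gave upper bounds for all alphabet sizes. They showed that a $d\times d\times d$ table needs order $d^{7/4}$ observations at constant separation. Their results were extended to continuous confounders in \citep{neykov}, to permutation calibration in \citep{kim2024}, and to conditional mutual information in \citep{seyfried}. For two independent samples, it is well known that moderately frequent symbols can hide a discrepancy among rare ones \citep{batu,chan}, and that enlarging one sample reduces this effect \citep{acharya,bv,dk}. Diakonikolas and Kane \citep{dk} also found the optimal rate for unconditional independence, which is the case $c=k=1$ of Theorem~\ref{thm:fixed} below. Levi et al.\ \citep{levi} compared chosen and random access to a collection of distributions. For the comparison of two conditional generators in a kernel discrepancy, \citep{ecmmd} obtained a minimax rate under an adaptive generation budget, and a paired test attains it. In the present problem, by contrast, adapting the draws can improve the rate by a polynomial factor.

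\subsection{Article Contributions}

Throughout, $X$, $Y$ and $Z$ have known finite ranges, and the budget is at least one draw per observation.

\begin{itemize}
\item In Section~\ref{sec:method}, the sampling schemes are defined and a swap test with waiting-time weights is constructed. Only the weights of symbols involved in a coincidence are needed. Frequent symbols produce many coincidences but have short waiting times, and under $H_0$ the two effects cancel.
\item In Section~\ref{sec:fixed}, the minimax separation with $k$ copies per observation is determined up to constants. The lower bound covers every statistic and every calibration. Up to logarithms, it also covers unequal allocations chosen from the confounders.
\item In Section~\ref{sec:seq}, the minimax separation with $kn$ sequential draws is determined up to $(\log n)^{3/2}$, and up to constants when $n\leq kbc$.
\item In Section~\ref{sec:examples}, the rates are translated into sample sizes for large tables.
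\end{itemize}

\noindent All proofs are collected in Section~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

Let $(X,Y,Z)\sim P$ take values in $[a]\times[b]\times[c]$, where $[a]=\{1,\ldots,a\}$. Assume that $a,b,n\geq2$ and $c,k\geq1$ are integers. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$ and $\beta$, and $x\wedge y=\min(x,y)$.

\subsection{The Sampling Schemes}

Write $q_z$ for the law of $X$ given $Z=z$. A \emph{draw at $z$} is a new observation from $q_z$, independent of everything generated before. It may be requested at any $z$ of positive probability.

\begin{definition}
Each of the following tests sees the $n$ observations and may be randomized.
\begin{enumerate}
\item[(a)] A \emph{fixed} test also receives $k$ draws at $Z_i$ for each $i$.
\item[(b)] A \emph{sequential} test requests at most $kn$ draws, one at a time. Each location may depend on all the data and all earlier draws.
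\item[(c)] An \emph{oracle} test is given all the probabilities $q_z(x)$.
\end{enumerate}
Fixed and sequential tests have no other information about the $q_z$.
\end{definition}

Every test computed from the augmented sample of \citep{banerjee} alone is a fixed test with $k=1$. A CRT with $k$ resampled data sets is a fixed test too, provided that its statistic uses the $q_z$ only through those draws.

\subsection{The Measure of Dependence}

The null exchangeable pair $(X',Y,Z)$ has law $P'(x,y,z)=q_z(x)P(y,z)$, where $P(y,z)$ denotes the marginal probability. Dependence is measured by
\[
\tau(P)=d_{\mathrm{TV}}(P,P')=\frac12\sum_{x,y,z}|P(x,y,z)-P'(x,y,z)|.
\]
It vanishes exactly under $H_0$, and it is within a factor of four of the total variation distance from $P$ to the null hypothesis \citep{cdks}.

The minimax separation $\epsilon^{\fix}_{n,k}$ is the infimum of the $\epsilon>0$ for which some fixed test has level $\alpha$ for \eqref{eq:problem} and type II error at most $\beta$ whenever $\tau(P)>\epsilon$. The quantities $\epsilon^{\seq}_{n,k}$ and $\epsilon^{\orc}_n$ are defined in the same way. An oracle test can simulate a sequential test, which can simulate a fixed test. Hence
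\[
\epsilon^{\orc}_n\leq\epsilon^{\seq}_{n,k}\leq\epsilon^{\fix}_{n,k}\leq1 .
\]
All three will be expressed through
\begin{equation}\label{eq:rho}
\rho_n=\left\{\frac{abc}{n^2}\Big(1+\frac{bc}{n}\Big)\right\}^{1/4}.
\end{equation}

\subsection{Estimation of the Weights}

Coincidences at frequent symbols inflate the variance of a two-sample statistic, so they should be discounted. The flattening method of \citep{dk,cdks} does this with counts from a pilot sample. Here the counts are replaced by Haldane's inverse sampling \citep{haldane}, a device also used to estimate likelihoods from simulators \citep{ibs}.

Consider a stream of i.i.d.\ symbols. For a given symbol, let $G+1$ be the position of its second occurrence, with $G=\infty$ if there is none. For an integer $M\geq1$, the \emph{weight with cap $M$} of the symbol is
\[
w=(G\wedge M)/M\in(0,1].
\]
It can be computed from the first $(G+1)\wedge M$ terms of the stream. No terms are needed if $M=1$.

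\begin{lemma}\label{lem:weights}
If the symbol has probability $p$, then $\E[1/w]\leq1+Mp$ and $p\,\E[w]\leq2/M$. If $p>0$, the expected number of terms needed to compute $w$ is at most $2/p$.
\end{lemma}

\subsection{Test of Conditional Dependence}\label{sec:test}

Take three disjoint subsamples of size $h\geq2$, and an integer $B\geq4/\alpha$.

\paragraph{Resampling algorithm}
\begin{enumerate}
\item[A.] Treat the pairs $(Y_i,Z_i)$ of the first subsample as a stream. Let $u(y,z)$ be the weight of $(y,z)$ with cap $M_0=h\wedge bc$.
\item[B.] Choose caps $M_z\in[a]$, which may depend on the second subsample. Let $v(x,z)$ be the weight of $x$ with cap $M_z$ in a stream of draws at $z$.
\item[C.] Index the third subsample by $1,\ldots,h$. For each $i$, take a draw $X_i'$ at $Z_i$, separate from the streams. Independently, generate $I_i\sim\mathrm{Bernoulli}(\sqrt{u(Y_i,Z_i)})$. Put $D_i(x)=\I[X_i=x]-\I[X_i'=x]$ and
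\[
g_{ij}=I_iI_j\,\I[Y_i=Y_j,\,Z_i=Z_j]\sum_xv(x,Z_i)D_i(x)D_j(x).
\]
\item[D.] For $e\in\{-1,1\}^h$, put $\hat\zeta(e)=\binom h2^{-1}\sum_{i<j}e_ie_jg_{ij}$, and let $\hat\zeta=\hat\zeta(1,\ldots,1)$. Generate independent uniform sign vectors $e^{(1)},\ldots,e^{(B)}$. Reject $H_0$ if
\[
\frac{1+\#\{l:\hat\zeta(e^{(l)})\geq\hat\zeta\}}{B+1}\leq\frac\alpha2 .
\]
\end{enumerate}

Changing the sign $e_i$ amounts to swapping $X_i$ and $X_i'$. Steps C and D are thus the test of \citep{banerjee}, with a weighted equality kernel and a thinned sample.

\begin{proposition}\label{prop:power}
The above test has level $\alpha/2$. Let $\omega=\sum_zP(Z=z)\,\E[1/M_z]$. There is a constant $C(\alpha,\beta)$ such that the type II error is at most $\beta$ whenever
\[
\tau(P)^4\geq C(\alpha,\beta)\,a\omega\,\rho_h^4 .
\]
\end{proposition}

The bound is smallest for $M_z=a$, but reading every stream that far may be too expensive. Call $(x,z)$ \emph{active} if there are $i\neq j$ with $I_i=I_j=1$, $Y_i=Y_j$, $Z_i=Z_j=z$ and $x\in\{X_i,X_i'\}\cap\{X_j,X_j'\}$. The numbers $g_{ij}$ involve $v(x,z)$ only for active pairs. The streams can therefore be generated after the $X_i'$ and $I_i$, and only as far as the active pairs require.

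\begin{proposition}\label{prop:cost}
Under $H_0$, for any caps $M_z$, the expected number of draws needed to compute the weights of all active pairs is at most $8h^2/M_0$.
\end{proposition}

This bound does not involve $a$. A coincidence at $x$ has probability proportional to $q_z(x)^2$, and its weight costs at most $2/q_z(x)$ draws on average. The product is summable over $x$, uniformly in $q_z$.

\section{Theoretical Analysis}\label{sec:theory}

The effect of limited sampling is governed by the two numbers
\[
\kappa_{\fix}=\frac{ac}{n+c}\qquad\text{and}\qquad\kappa_{\seq}=\frac{ac}{n+c}\wedge\frac n{bc}.
\]

\subsection{Minimax rate with a fixed number of copies}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
For all $a,b,n\geq2$ and $c,k\geq1$,
\[
\epsilon^{\orc}_n\asymp1\wedge\rho_n
\qquad\text{and}\qquad
\epsilon^{\fix}_{n,k}\asymp1\wedge\left\{\rho_n\Big(1+\frac{\kappa_{\fix}}k\Big)^{1/4}\right\}.
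\]
\end{theorem}

The oracle rate has the form familiar from independence testing \citep{dk}, and it serves as the benchmark. Along any sequence of problems with $\rho_n\to0$, fixed tests attain it if and only if $\kappa_{\fix}/k$ stays bounded. In particular, one copy is enough exactly when $a=O(1+n/c)$. This always holds for binary $X$. It fails when $X$ has many levels and each value of $Z$ is observed comparatively few times.

\begin{remark}
Theorem~\ref{thm:fixed} does not conflict with the kernel-separation theorem of \citep{banerjee}. It even confirms that a bounded number of copies is no better in rate than one. It shows that both can be polynomially worse than knowledge of the conditional law.
\end{remark}

The loss is not caused by giving every observation the same number of copies.

\begin{proposition}\label{prop:unequal}
Suppose that a total of at most $kn$ draws is divided among the values of $Z$ by any rule that depends only on $Z_1,\ldots,Z_n$. The minimax separation of the resulting tests is
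\[
\gtrsim1\wedge\left\{\frac{\rho_n}{(\log n)^{3/2}}\Big(1+\frac{\kappa_{\fix}}k\Big)^{1/4}\right\}.
\]
\end{proposition}

\subsection{Minimax rate under sequential sampling}\label{sec:seq}

\begin{theorem}\label{thm:seq}
For all $a,b,n\geq2$ and $c,k\geq1$,
\[
1\wedge\left\{\frac{\rho_n}{(\log n)^{3/2}}\Big(1+\frac{\kappa_{\seq}}k\Big)^{1/4}\right\}
\;\lesssim\;\epsilon^{\seq}_{n,k}\;\lesssim\;
1\wedge\left\{\rho_n\Big(1+\frac{\kappa_{\seq}}k\Big)^{1/4}\right\}.
\]
If $k\geq\kappa_{\seq}$, and in particular if $n\leq kbc$, then $\epsilon^{\seq}_{n,k}\asymp\epsilon^{\orc}_n$.
\end{theorem}

When the $(Y,Z)$ table has at least as many cells as there are observations, $n$ draws thus give the same rate as the entire conditional law. This is the budget used in \citep{banerjee}. For denser tables, the lower bound limits what any adaptive use of the sampler can achieve.

\begin{remark}
The lower bounds use random sign perturbations, as in \citep{paninski}, and hide them among frequent symbols, as in \citep{batu,chan,dk,cdks}. Frequent symbols of a single probability are not enough against a sequential test, which can sample just long enough to recognize them. The prior used here has frequent symbols at every dyadic scale. Lemma~\ref{lem:posterior} bounds the posterior probability that a coincidence is informative. The bound is linear in the number of symbols seen and holds for every history. The exact logarithmic factor in Theorem~\ref{thm:seq} is not determined.
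\end{remark}

\subsection{Large tables}\label{sec:examples}

\begin{example}
Let $k=1$, fix a sufficiently small separation $\epsilon$, and let $d\to\infty$. Solving Theorems~\ref{thm:fixed} and~\ref{thm:seq} for $n$ gives the following necessary and sufficient orders of the sample size.
\begin{center}
\begin{tabular}{lccc}
\hline
$(a,b,c)$ & Fixed & Sequential & Oracle\\
\hline
$(d,d,d)$ & $d^{7/4}$ & $d^{5/3}$ & $d^{5/3}$\\
$(d,2,d)$ & $d^{4/3}$ & $d$ & $d$\\
$(d^3,2,d^2)$ & $d^{10/3}$ & $d^3$, up to logarithms & $d^{5/2}$\\
\hline
\end{tabular}
\end{center}
In the first row, $d^{7/4}$ is also the optimal order without a sampler \citep{cdks}. One exchangeable pair per observation therefore gives no gain in rate. With $k$ fixed copies, the order is $\max\{d^{5/3},d^{7/4}k^{-1/4}\}$. So order $d^{1/3}$ copies per observation are needed to match one sequential draw per observation. The second row gives a wider gap with a binary response. In the third row, all three schemes have different exponents.
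\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds}

\begin{proof}[\bf Proof of Lemma~\ref{lem:weights}]
If $p=0$, then $w=1$. Otherwise $\P(G=j)=jp^2(1-p)^{j-1}$ for $j\geq1$, so $\E[1/G]=p$ and $\E[G+1]=2/p$. Now use $1/w\leq1+M/G$ and $w\leq G/M$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:power}]
The arrays $u$ and $v$ are independent of each other and of the third subsample with its copies. Under $H_0$, given these arrays and all $(Y_i,Z_i,I_i)$, the vectors $D_i$ are independent and symmetric. Hence $\hat\zeta,\hat\zeta(e^{(1)}),\ldots,\hat\zeta(e^{(B)})$ are exchangeable, and the level is at most $\alpha/2$.

The power is bounded by the two-moment method of \citep{kim2022}. Condition on $u$ and $v$. Then $g_{ij}=\langle\xi_i,\xi_j\rangle$ for the i.i.d.\ vectors
\[
\xi_i(x,y,z)=I_i\,\I[Y_i=y,Z_i=z]\sqrt{v(x,z)}\,D_i(x),
\]
whose mean is $\mu=\sqrt{uv}\,(P-P')$. With sums taken over all $(x,y,z)$, put
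\[
\zeta=\|\mu\|^2=\sum uv(P-P')^2,\qquad\nu=\sum uvP'^2,\qquad s^2=\E g_{12}^2 .
\]
Expanding $D_1(x)D_2(x)$ into four terms and using $v\leq1$ gives
\[
s^2\leq4\sum uv^2(P+P')^2\leq32\nu+8\zeta .
\]
Also $\E\langle\xi_1,\mu\rangle^2\leq\zeta\,\|\E\xi_1\xi_1^\top\|_F=\zeta s$. By the variance formula for U-statistics, for a uniform sign vector $e$,
\[
\E\hat\zeta=\zeta,\qquad\operatorname{Var}(\hat\zeta)\leq\frac{4\zeta s}h+\frac{4s^2}{h^2},\qquad\E\hat\zeta(e)^2\leq\frac{4s^2}{h^2}.
\]
If the test accepts, then either $\hat\zeta\leq\zeta/2$, or more than $\alpha(B+1)/2-1\geq\alpha B/4$ resampled statistics exceed $\zeta/2$. Set $t=s/(h\zeta)$. The inequalities of Chebyshev and Markov bound the conditional type II error by
\begin{equation}\label{eq:typeII}
16t+16t^2+64t^2/\alpha .
\end{equation}

It remains to control $t$. By the Cauchy--Schwarz inequality, $\zeta\geq4\tau^2/\sum(uv)^{-1}$, where $\tau=\tau(P)$. Lemma~\ref{lem:weights} gives
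\[
\E\sum(uv)^{-1}\leq(bc+M_0)\,2a\leq4abc,
\qquad
\E\nu\leq\sum_{y,z}\frac{2P(y,z)}{M_0}\,\E\Big[\frac2{M_z}\Big]=\frac{4\omega}{M_0}.
\]
So, with probability at least $1-\beta/2$, both $\zeta\geq\beta\tau^2/(4abc)$ and $\nu\leq16\omega/(\beta M_0)$. On this event,
\[
t^2\lesssim\frac{(abc)^2\omega}{h^2M_0\tau^4}+\frac{abc}{h^2\tau^2}\lesssim\frac{a\omega\rho_h^4}{\tau^4},
\]
because $bc/M_0\leq1+bc/h$, $a\omega\geq1$ and $\tau\leq1$. For large $C(\alpha,\beta)$, \eqref{eq:typeII} is at most $\beta/2$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cost}]
Under $H_0$, $P=P'$. By a union bound, $(x,z)$ is active with probability at most
\[
4\binom h2\sum_y\E[u(y,z)]\,P(y,z)^2q_z(x)^2 .
\]
This event is independent of the streams in step B. By Lemma~\ref{lem:weights}, the expected number of draws is therefore at most
\[
4h^2\sum_{y,z}\E[u(y,z)]\,P(y,z)^2\sum_xq_z(x)\leq8h^2/M_0.\qedhere
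\]
\end{proof}

\begin{proof}[\bf Proof of the upper bounds in Theorems~\ref{thm:fixed} and~\ref{thm:seq}]
Since $\rho_n\geq n^{-1/2}$, the bounds are trivial when $n$ is bounded in terms of $\alpha$. Assume that $n$ is large.

\emph{Oracle tests.} Apply Proposition~\ref{prop:power} with $h=\lfloor n/3\rfloor$ and $M_z=a$.

\emph{Fixed tests.} Take $h=\lfloor n/3\rfloor$. Let $N_z$ count the occurrences of $z$ in the second subsample. If $z$ occurs in the third subsample, at least $kN_z+k-1$ draws at $z$ are available besides the $X_i'$. Use them as the beginning of the stream at $z$, and put
\[
M_z=a\wedge\max\{1,kN_z+k-1\}.
\]
The weights at other $z$ are never used. For the analysis, extend all streams by further independent draws. Given the data, the streams are i.i.d.\ from the $q_z$, so Proposition~\ref{prop:power} applies. Now $1/M_z\leq1/a+2/\{k(1+N_z)\}$. Since $N_z$ is binomial, $\E[1/(1+N_z)]\leq1\wedge\{hP(Z=z)\}^{-1}$. Hence
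\[
a\omega\leq1+\frac{2a}k\Big(1\wedge\frac ch\Big)\lesssim1+\frac{\kappa_{\fix}}k .
\]

\emph{Sequential tests.} Take $M_z=a$ and
\[
h=\Big\lfloor\frac\alpha{32}\big(n\wedge\sqrt{knbc}\big)\Big\rfloor .
\]
Generate the $X_i'$ and $I_i$, and then compute the weights of the active pairs. If these weights require more than $kn/2$ draws, stop and reject. Otherwise complete the test. At most $h+kn/2\leq kn$ draws are used. By Proposition~\ref{prop:cost}, the probability of stopping under $H_0$ is at most
\[
\frac{16\max\{h,h^2/(bc)\}}{kn}\leq\frac\alpha2 .
\]
The level is thus at most $\alpha$, and stopping can only increase the power. So $\epsilon^{\seq}_{n,k}\lesssim\rho_h$.

If $n\leq kbc$, then $h\asymp n$. Otherwise $h\asymp\sqrt{knbc}\geq bc$, and $\rho_h^4\asymp a/(kn)$. In both cases $\rho_h^4\lesssim\rho_n^4\{1+n/(kbc)\}$. Choosing the better of this test and the fixed test proves the upper bound in Theorem~\ref{thm:seq}. Its last assertion then follows from Theorem~\ref{thm:fixed} and $\epsilon_n^{\orc}\leq\epsilon^{\seq}_{n,k}$.
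\end{proof}

\subsection{The least favourable distributions}\label{sec:prior}

Let $U$ be the uniform distribution on $[J]$. Let $\mathsf D_1,\ldots,\mathsf D_L$ be independent Dirichlet vectors on $[J]$, where all parameters of $\mathsf D_l$ equal $m_l/J$. Call $m_l>0$ its \emph{mass}, and define the random distribution
\begin{equation}\label{eq:Q}
Q=\frac12U+\frac1{2L}\sum_{l=1}^L\mathsf D_l .
\end{equation}
A label sampled from $Q$ is called \emph{plain} if it comes from the component $U$. Whether a label is plain is not observed.

\begin{lemma}\label{lem:posterior}
Given $Q$, let $x_1,\ldots,x_t$ be i.i.d.\ from $Q$. For every realization, every set $S\subseteq[t]$ in which each label occurs an even number of times, and every $l\in[L]$,
\[
\P(\text{all labels in $S$ are plain}\mid x_1,\ldots,x_t)\leq\left\{1\wedge\frac{2L^2(m_l+t)^2}{Jm_l}\right\}^{|S|/2}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
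The case $J=1$ is trivial. For $A\subseteq[t]$, put $f(A)=\E\prod_{i\in A}Q(x_i)$, with the labels held fixed. The probability in question equals $(2J)^{-|S|}f([t]\setminus S)/f([t])$. Add the members of $S$ to $[t]\setminus S$ one at a time. Each step multiplies $f$ by at least $1/(2J)$.

At least $|S|/2$ of the steps add a label $x$ which is already present, say $j\geq1$ times. Such a step multiplies $f$ by
\begin{equation}\label{eq:ratio}
\frac{\E[Q(x)^{j+1}F]}{\E[Q(x)^jF]}\geq\frac{\E[Q(x)^2F]}{\E[Q(x)F]},
\end{equation}
where $F$ is a product of at most $t-2$ factors $Q(x')$ with $x'\neq x$. The inequality is the log-convexity of moments.

Expand $F$ into monomials in the Dirichlet coordinates. The coefficients are nonnegative, and no coordinate at $x$ appears. Tilt the prior by one such monomial, and let $d_r\leq t-2$ be its degree in $\mathsf D_r$. Each $\mathsf D_r$ is then Dirichlet with total mass $m_r+d_r$ and parameter $m_r/J$ at $x$. So $\mathsf D_r(x)$ has mean at most $1/J$ and second moment
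\[
\frac{(m_r/J)(m_r/J+1)}{(m_r+d_r)(m_r+d_r+1)}\geq\frac{m_r}{J(m_r+t)^2}.
\]
Summing over the monomials and using $Q(x)\geq\mathsf D_l(x)/(2L)$ gives
\[
\E[Q(x)F]\leq\frac{\E F}J,\qquad\E[Q(x)^2F]\geq\frac{m_l\,\E F}{4L^2J(m_l+t)^2}.
\]
Thus \eqref{eq:ratio} is at least $m_l/\{4L^2(m_l+t)^2\}$, which proves the lemma.
\end{proof}

Two choices in \eqref{eq:Q} are used. The \emph{single-scale prior} has $L=1$. The \emph{multiscale prior} with horizon $T\geq2$ has $L=\lceil\log_2T\rceil$ and $m_l=2^l$. For the latter and $1\leq t\leq T$, some $m_l$ lies in $[t,2t]$. The probability in Lemma~\ref{lem:posterior} is then at most
\begin{equation}\label{eq:multi}
(16L^2t/J)^{|S|/2}.
\end{equation}
Where a label distribution is taken to be exactly uniform, write it as $\frac12U+\frac12U$ and call labels from the first half plain.

Put $a_0=\lfloor a/2\rfloor$ and $b_0=\lfloor b/2\rfloor$. Leaving at most one value of each variable unused, write $X=(x,s)$ and $Y=(y,s')$. Here $x\in[a_0]$ and $y\in[b_0]$ are labels, and $s,s'\in\{-1,1\}$ are signs. Take independent label distributions $Q^Z$ on $[c]$, and $Q_z^X$ on $[a_0]$ and $Q_z^Y$ on $[b_0]$ for each $z$, all of the above kinds. Take independent uniform signs $\sigma_{xyz}$. For $\theta\in[0,1]$, define
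\begin{equation}\label{eq:family}
P_\theta\big((x,s),(y,s'),z\big)=\frac14\left\{Q^Z(z)Q^X_z(x)Q^Y_z(y)+\frac{\theta\,\sigma_{xyz}\,ss'}{8a_0b_0c}\right\}.
\end{equation}
This is a probability distribution, because the first term in braces is at least $1/(8a_0b_0c)$. Its $(X,Z)$ and $(Y,Z)$ marginals do not depend on $\theta$. So the sampler does not depend on $\theta$, the law $P_0$ satisfies $H_0$, and $\tau(P_\theta)=\theta/16$.

Let $\P_\theta$ be the law of everything a test sees, averaged over the prior. If
\begin{equation}\label{eq:goal}
d_{\mathrm{TV}}(\P_0,\P_\theta)<1-\alpha-\beta
\end{equation}
for every test in a class, then the minimax separation of that class is at least $\theta/16$. Any independent randomization of the test is conditioned on below.

Call an observation plain if its three labels are plain. Under \eqref{eq:family}, the labels and their plain indicators can be generated first, with a law that does not depend on $\theta$. The products $\varepsilon_i=s_is_i'$ are then independent signs. Their mean is $\theta\sigma_{x_iy_iz_i}$ for plain observations and zero for the others. The signs $s_i$, and those returned by the sampler, are independent uniform noise.

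Call $S\subseteq[n]$ \emph{even} if each cell $(x,y,z)$ contains an even number of its members, and put $\varepsilon_S=\prod_{i\in S}\varepsilon_i$. Given the labels and indicators, averaging over the $\sigma_{xyz}$ shows that $\varepsilon$ has density
\begin{equation}\label{eq:density}
\sum_{S\text{ even}}\theta^{|S|}\,\I[\text{all members of $S$ are plain}]\,\varepsilon_S
\end{equation}
with respect to uniform signs. Finally, \emph{stratum} $z$ is the set of observations with $Z_i=z$, and $N_z$ now denotes its size in the full sample.

\subsection{Lower bounds}

\begin{proof}[\bf Proof of the lower bounds in Theorem~\ref{thm:fixed}]
Put $\lambda=1+n/c$. Give $Q^Z$, $Q_z^Y$ and $Q_z^X$ single-scale priors with masses $n$, $\lambda$ and $(k+1)\lambda$. Let $\pi_S$ be the probability that all members of $S$ are plain, given the labels of the data and of the draws. By \eqref{eq:density}, the likelihood ratio is $\Lambda=\sum_{S\text{ even}}\theta^{|S|}\pi_S\varepsilon_S$. Orthogonality of the $\varepsilon_S$ gives
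\[
\E_0[\Lambda^2\mid\text{labels}]=\sum_{S\text{ even}}\theta^{2|S|}\pi_S^2 .
\]

Condition on $\mathbf Z=(Z_1,\ldots,Z_n)$. The $Z$-indicators, the $X$-labels with their indicators, and the $Y$-labels with their indicators are then independent. The last two families are also independent across strata. So $\pi_S=\pi_S^Z\pi_S^X\pi_S^Y$, where each factor is the posterior probability that the corresponding labels of $S$ are plain. Stratum $z$ has $N_z$ labels of $Y$ and $(k+1)N_z$ labels of $X$. Let $S_z$ be the part of $S$ in that stratum. For even $S$, Lemma~\ref{lem:posterior} yields
\[
\pi_S^Z\leq\eta^{|S|/2},\qquad\pi^X_S\pi^Y_S\leq\prod_z(\eta^X_z\eta^Y_z)^{|S_z|/2},
\]
where
\[
\eta=1\wedge\frac{8n}c,\qquad
\eta_z^Y=1\wedge\frac{2\lambda(1+N_z/\lambda)^2}{b_0},\qquad
\eta^X_z=1\wedge\frac{2(k+1)\lambda(1+N_z/\lambda)^2}{a_0}.
\]

In $\pi_S^2$, apply these bounds to $(\pi_S^Z)^2$ and to one factor $\pi_S^X\pi_S^Y$. For the remaining factor,
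\[
\E_0\big[\I[S\text{ even}]\,\pi_S^X\pi_S^Y\mid\mathbf Z\big]
=\P(S\text{ is even and its $X$- and $Y$-labels are plain}\mid\mathbf Z).
\]
Plain labels are independent and uniform. The right side is therefore at most $(a_0b_0)^{-|S|/2}$ times the number of perfect matchings of $S$ whose pairs lie within strata. Sum over $S$, and enlarge the sum over matchings to a sum over all sets of within-stratum pairs. This gives
\begin{equation}\label{eq:Omega}
\E_0[\Lambda^2\mid\mathbf Z]\leq\prod_z\Big(1+\frac{\theta^4\eta^2\eta_z^X\eta_z^Y}{a_0b_0}\Big)^{\binom{N_z}2}\leq e^\Omega,
\qquad
\Omega=\frac{\theta^4\eta^2}{a_0b_0}\sum_zN_z^2\eta_z^X\eta_z^Y .
\end{equation}
The law of $\mathbf Z$ does not depend on $\theta$. By Jensen's inequality, $\mathrm{KL}(\P_\theta\,\|\,\P_0)\leq\E\Omega$.

For a symmetric Dirichlet vector $\mathsf D$ of mass $n$ on $[c]$,
\[
\sum_z\E\,\mathsf D(z)^j=\prod_{i=1}^{j-1}\frac{n/c+i}{n+i}\leq(j-1)!\,(\lambda/n)^{j-1}.
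\]
The same upper bound holds for $U$, and by convexity for $Q^Z$. So the $j$th factorial moments of the $N_z$ sum to at most $j!\,n\lambda^{j-1}$. Expand powers in falling factorials, and use $\lambda\geq1$ and the bound $\sum_ii!\,S(j,i)\leq j^j$ for Stirling numbers of the second kind. It follows that
\begin{equation}\label{eq:moments}
\sum_z\E N_z^j\leq j^jn\lambda^{j-1},\qquad j\geq1 .
\end{equation}
In particular, $\sum_z\E[N_z^2(1+N_z/\lambda)^4]\lesssim n\lambda$. Therefore
\begin{equation}\label{eq:KL}
\E\Omega\lesssim\theta^4\,\frac{n\lambda}{ab}\Big(1\wedge\frac nc\Big)^2\Big(1\wedge\frac\lambda b\Big)\Big(1\wedge\frac{k\lambda}a\Big)
\lesssim\frac{\theta^4}{\rho_n^4(1+\kappa_{\fix}/k)} .
\end{equation}
The last step uses $a/\lambda=\kappa_{\fix}$ and
\[
\lambda\Big(1\wedge\frac nc\Big)\leq\frac{2n}c,\qquad\Big(1\wedge\frac nc\Big)\Big(1\wedge\frac\lambda b\Big)\leq1\wedge\frac{2n}{bc}.
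\]
Take $\theta$ to be a small constant times $1\wedge\{\rho_n(1+\kappa_{\fix}/k)^{1/4}\}$. Pinsker's inequality then gives \eqref{eq:goal}.

For oracle tests, take every $Q_z^X$ exactly uniform. The conditional law of $X$ is then the same for all members of the family. The argument applies with $\eta_z^X=1$ and gives $\E\Omega\lesssim\theta^4/\rho_n^4$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:unequal}]
The oracle lower bound suffices if $\rho_n\geq1$ or $\kappa_{\fix}\leq k$. Otherwise $k<a<n^2$, so $T=(k+1)n\leq n^3$. In the preceding proof, give the $Q_z^X$ the multiscale prior with horizon $T$. The number $t_z$ of $X$-labels seen at $z$ is a function of $\mathbf Z$, and $\sum_zt_z\leq T$. By \eqref{eq:multi}, inequality \eqref{eq:Omega} holds with $\eta_z^X=16L^2t_z/a_0$. Thus
\[
\Omega\lesssim\frac{\theta^4\eta^2}{ab}\,\frac{kn(\log n)^2}a\Big(1\wedge\frac\lambda b\Big)\lambda^2\max_z\Big(1+\frac{N_z}\lambda\Big)^4 .
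\]
Inequality \eqref{eq:moments} with $j=\max\{4,\lceil\log n\rceil\}$ gives $\E\max_zN_z^4\leq(ej\lambda)^4$. As in \eqref{eq:KL}, it follows that $\E\Omega\lesssim\theta^4(\log n)^6k/(\rho_n^4\kappa_{\fix})$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of the lower bound in Theorem~\ref{thm:seq}]
Put $\ell=\log n$. The oracle lower bound suffices if $\rho_n\geq1$ or $\kappa_{\seq}\leq k\ell$. Since $\kappa_{\seq}\leq n$, it also suffices if $n$ is bounded in terms of $\alpha$ and $\beta$. In the remaining case $n$ is large and
\[
abc<n^2,\qquad n>kbc\,\ell,\qquad ac>n,\qquad T:=(k+1)n\leq n^2 .
\]
Take $Q^Z$ and the $Q_z^Y$ exactly uniform. Give the $Q_z^X$ the multiscale prior with horizon $T$, so that $L\lesssim\ell$.

\emph{Step 1: truncation.} Let $R_z$ be the number of pairs of plain observations in stratum $z$ that share a cell, and put $r=n^2/(abc^2)$. A binomial variable is at least $x$ with probability at most $2^{-x}$, provided that $x$ is at least six times its mean. Consequently, the following three statements hold with probability at least $1-3n^{-2}$.
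\begin{itemize}
\item Every stratum has $N_z\leq6n/c$. Here $n/c>\ell$ and $c\leq n$.
\item Every cell has at most $6\ell$ plain observations. There are fewer than $n^2$ cells, and each has mean count $n/(8a_0b_0c)\leq1$.
\item In every stratum, $O(r+\ell)$ plain observations fall in the cell of an earlier plain observation. Given $N_z$, their number is dominated by a binomial variable with mean at most $N_z^2/(a_0b_0)$.
\end{itemize}
On this event, $\max_zR_z\leq R:=C\ell^2(1+r)$ for an absolute constant $C$.

Modify the alternative by making the $\varepsilon_i$ uniform in any stratum with $R_z>R$. Let $\widetilde\P_\theta$ be the resulting law. The labels and indicators are generated before the signs, so $d_{\mathrm{TV}}(\P_\theta,\widetilde\P_\theta)\leq3n^{-2}$.

\emph{Step 2: factorization.} Condition on $\mathbf Z$ from now on. Generate in advance a stream of draws at each $z$, which the test reads in order. The strata, each with its stream, are independent under both hypotheses. Suppose that $t$ labels of $X$ have been seen at $z$, counting the $N_z$ in the data. By \eqref{eq:density}, the likelihood ratio of this stratum is
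\[
\Lambda_z(t)=1+\sum_S\theta^{|S|}\pi_{S,t}\,\varepsilon_S .
\]
The sum runs over the nonempty even subsets of the stratum. The coefficient $\pi_{S,t}$ is the probability that all members of $S$ are plain and $R_z\leq R$, given the $Y$-labels and these $t$ labels of $X$.

Let $t_z$ be the value of $t$ when the test stops. Then $\sum_zt_z\leq T$. A possible transcript of the test occurs exactly when the data and the initial segments of the streams take the values recorded in it. Its likelihood ratio is therefore $\Lambda=\prod_z\Lambda_z(t_z)$. For the same reason, the product over any subset of strata is the likelihood ratio when only those strata are perturbed. Hence, for $z\neq z'$,
\begin{equation}\label{eq:orth}
\E_0\Lambda_z(t_z)=\E_0\big[\Lambda_z(t_z)\Lambda_{z'}(t_{z'})\big]=1 .
\end{equation}

\emph{Step 3: a bound at all times.} The $t_z$ may depend on the signs, so a uniform bound in $t$ is needed. For every realization of the labels and every $\gamma>0$,
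\[
\pi_{S,t}\leq(16L^2t/a_0)^{|S|/2},\qquad\sum_S\gamma^{|S|/2}\pi_{S,t}\leq(1+\gamma)^R-1 .
\]
The first inequality is \eqref{eq:multi}. The second holds because an even set of plain observations is a disjoint union of some of the $R_z$ pairs.

Bonami's inequality \citep[Chapter 9]{odonnell} states that, for independent uniform signs and $j\geq1$,
\[
\Big\|\sum_Sc_S\varepsilon_S\Big\|_{2j}^2\leq\sum_S(2j-1)^{|S|}c_S^2 .
\]
Take $j=\lceil\log(cT)\rceil\lesssim\ell$, and put
\[
\gamma_t=64j^2L^2\theta^4t/a_0,\qquad\delta=\gamma_TR .
\]
Suppose that $\delta\leq1$. Under the null, given all labels, the preceding inequalities imply
\[
\|\Lambda_z(t)-1\|_{2j}^2\leq\sum_S\gamma_t^{|S|/2}\pi_{S,t}\leq(1+\gamma_t)^R-1\leq2\delta t/T .
\]
There are at most $cT$ pairs $(z,t)$ with $\max\{1,N_z\}\leq t\leq T$. Bounding a maximum by a sum of $j$th powers gives
\[
\E_0\max_{z,t}\frac{(\Lambda_z(t)-1)^2}t\leq(cT)^{1/j}\,\frac{2\delta}T\leq\frac{6\delta}T .
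\]

\emph{Step 4: conclusion.} Put $\Sigma_1=\sum_z(\Lambda_z(t_z)-1)$ and $\Sigma_2=\sum_z(\Lambda_z(t_z)-1)^2$. Strata with $t_z=0$ contribute nothing. Step 3 and $\sum_zt_z\leq T$ give $\E_0\Sigma_2\leq6\delta$. By \eqref{eq:orth}, $\E_0\Sigma_1^2=\E_0\Sigma_2$.

If $\Sigma_2\leq1/4$, then $\log\Lambda\geq\Sigma_1-\Sigma_2$, since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$. So in all cases $(1-\Lambda)_+\leq|\Sigma_1|+4\Sigma_2$. Taking expectations and averaging over $\mathbf Z$,
\[
d_{\mathrm{TV}}(\P_0,\P_\theta)\leq\sqrt{6\delta}+24\delta+3n^{-2}.
\]
Finally, $n>bc$ implies $\rho_n^4\asymp abc/n^2$ and $\kappa_{\seq}\asymp n/\{bc(1+r)\}$. Thus
\[
\delta\lesssim\theta^4\ell^6\,\frac{kn(1+r)}a\asymp\frac{\theta^4\ell^6k}{\rho_n^4\kappa_{\seq}} .
\]
Take $\theta$ to be a small constant times $1\wedge\{\rho_n\ell^{-3/2}(\kappa_{\seq}/k)^{1/4}\}$. Then $\delta\leq1$ and \eqref{eq:goal} holds. Since $\kappa_{\seq}>k$, this completes the proof.
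\end{proof}

\end{document}
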